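# How Much Speed Replaces Perfect Failure Prediction in Cooperative Checkpointing

Claude

*Autonomous unpublished manuscript*

## Abstract

*In cooperative checkpointing, an application requests checkpoints and a gatekeeper grants or denies them. Its competitive theory was developed for evenly spaced requests of equal cost. This paper allows arbitrary request positions, arbitrary fixed costs, and arbitrary failure sequences. It asks how much faster the gatekeeper's machine must be in order to finish no later than the offline optimal, which foresees every failure. With processor speed $1+\varepsilon$, the storage speed required as $\varepsilon\to0$ is $4/\varepsilon^2+O(1/\varepsilon)$ if requests are discovered at runtime, and $1/\varepsilon+O(1)$ if they are known in advance. Above these thresholds, a rule that ignores failures suffices. Below them no gatekeeper, even a randomized one, has a bounded competitive ratio over all programs. For deterministic runtime gatekeepers whose memory rolls back with the job, the boundary is exact: processor speed $a$ and storage speed $b$ suffice if and only if $1/\sqrt a+1/\sqrt b\le1$. For any single known program, if some gatekeeper always finishes in time, then so does a fixed set of checkpoints, computable in polynomial time. Recovery time is assumed independent of the gatekeeper's decisions, except in an extension of the runtime rule.*

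## 1. Introduction

Perfect knowledge of future failures is worth no more than a constant factor in machine speed, however irregular the program and the failures may be. This paper proves that statement for the *cooperative checkpointing* of Oliner, Rudolph, and Sahoo [10], in which a programmer places checkpoint requests wherever the state is cheap to save and a *gatekeeper* decides which to grant.

The scheme is attractive because some points of a program are better for checkpointing than others. The analysis in [10], however, takes all requests to be alike: one arrives every $I$ seconds and costs $C$. Every restart then looks the same, and the competitive ratio can be read off a single failure-free interval. The best deterministic ratio is $2+\lfloor C/I\rfloor$, and the authors note that a ratio independent of the parameters is desirable but unattainable.

Once requests differ, a single interval no longer tells the story. A job that falls slightly behind the offline optimal may face a stretch of code that no later interval is long enough to cross. We show that on equal hardware this leaves no competitive gatekeeper at all. We therefore give the gatekeeper a processor that is $a$ times faster and storage that is $b$ times faster. In return it must *keep pace*: on every failure sequence, it must finish no later than the offline optimal.

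For $a>1$, and with recovery time independent of the gatekeeper's decisions as in [10], the main results are as follows.

| Gatekeeper | Keeps pace on every program if | Cannot be competitive if |
|---|---|---|
| Knows the requests in advance | $b\ge \dfrac{a^2}{a-1}$ | $b<\dfrac{a}{a-1}$ |
| Discovers requests at runtime | $b\ge \dfrac{a}{(\sqrt a-1)^2}$ | $b<\dfrac{1}{(\sqrt a-1)^2}-1$ |
| Runtime, deterministic, memory rolls back | $b\ge \dfrac{a}{(\sqrt a-1)^2}$ | $b<\dfrac{a}{(\sqrt a-1)^2}$ |

In each row the ratio of the two bounds tends to 1 as $a\to1$. The algorithms are deterministic and never consult the failure history. The first two lower bounds allow randomization and unlimited memory. We also characterize exactly when it is possible to keep pace on an individual known program.

## 2. Background

Young [14] and Daly [7] derived checkpoint periods for constant cost and Poisson failures, and Aupy et al. [1] extended such formulas to imperfect failure predictors. Irregular programs have mostly been studied under a given failure law. Toueg and Babaoğlu [11] select checkpoints in a chain of tasks by dynamic programming. Bouguerra et al. [5] study the complexity of scheduling checkpoints with variable costs. Ziv and Bruck [15] give an online algorithm that reacts to the current checkpoint cost, and analyze it in a stochastic model. The guarantees below hold for each failure sequence separately, so they need no failure law.

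Adversarial interruptions appear in the cycle-stealing model of Bhatt et al. [3] and in [10]. From the latter we take the gatekeeper, the failure-free intervals, and the measure of saved work. Trading speed for foresight is the idea of Kalyanasundaram and Pruhs [8]. Its closest use is in packet scheduling under adversarial jamming. There Böhm et al. [4] show that speed 4 suffices for 1-competitiveness and that deterministic algorithms need at least 2.618. Their packets have prescribed sizes and may be reordered. Here the order is prescribed, and the algorithm chooses where to cut the work and pays for each cut. The "online checkpointing" of [2] is a different problem, concerning which of a bounded number of checkpoints to retain.

Checkpointing only when the cost is small relative to the computation it protects is an existing systems idea; variants appear in [9, 12], and the algorithm of [4] has a step in the same spirit. Our runtime rule is of this kind. What is new is its guarantee and its optimality. The recurrence in Theorem 7 resembles those in lower bounds for doubling algorithms [6], and Lemma 2 uses Yao's averaging argument [13].

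## 3. Cooperative Checkpointing of Irregular Programs

### 3.1. Terms and Definitions

A *program* $P$ is a list of requests $0,1,\dots,n$. Request $i$ has a *position* $x_i$ and a *cost* $c_i\ge0$, where
$$0=x_0<x_1<\dots<x_n=X,\qquad c_0=c_n=0 .$$
Requests $0$ and $n$ stand for the start and the end of the program, and request $n$ is always granted. Write $d_i=x_i+c_i$. The setting of [10] has $x_i=iI$ and $c_i=C$ for the interior requests.

An *$(a,b)$-machine*, with $a,b\ge1$, performs $w$ units of work in time $w/a$. It writes a checkpoint of cost $c$ in time $c/b$, during which the job is paused. The *segment* from request $i$ to request $j>i$ consists of running from $i$ to $j$ and saving $j$. It takes time
$$t(i,j)=\frac{x_j-x_i}{a}+\frac{c_j}{b}.$$

A *failure sequence* $Q=(f_1,\dots,f_N)$ lists the lengths of the failure-free intervals (*FF intervals*). As in [10], downtime and recovery lie outside these intervals; Section 4.4 relaxes this. In each interval the job restarts from its last completed checkpoint. A checkpoint that completes exactly at the end of an interval counts. The *saved work* $V$ is the position of the last completed checkpoint, and the job *finishes* if $V=X$. All machines face the same $Q$.

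The offline optimal, OPT, knows $P$ and $Q$ and runs on the $(1,1)$-machine. From saved position $p$, in an interval of length $f$, it can save a later request $i$ exactly when $d_i\le p+f$. It saves the furthest such request. By induction on the intervals, no schedule on that machine ever has more saved work.

### 3.2. Gatekeepers

No gatekeeper knows the length of an FF interval before it ends. We distinguish four kinds.

1. An *informed* gatekeeper is given $P$ in advance.
2. An *online* gatekeeper learns of a request, its cost, and whether it is the end, when the job first reaches it. It may remember everything across failures.
3. A *volatile* gatekeeper is a deterministic online gatekeeper whose memory rolls back with the job. Its decisions in an interval depend only on the restored state and the requests met since the restart. The deterministic algorithms of [10], which repeat one pattern of grants in every interval, are volatile.
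4. A *placement* is a fixed set of requests, containing $0$ and $n$, that are always granted while all others are denied. It cuts the program into consecutive segments.

Informed and online gatekeepers may be randomized, in which case $P$ and $Q$ are fixed before their coins are tossed. We also let them *stall* the job for any length of time. This only strengthens the lower bounds.

**Definition 1** *A gatekeeper on the $(a,b)$-machine* keeps pace *on $P$ if, for every $Q$ on which OPT finishes $P$, the gatekeeper also finishes (with probability 1).*

The last interval of $Q$ can be cut off at the moment OPT finishes. A gatekeeper that keeps pace therefore never finishes later than OPT. The same then holds under any random failure process, however dependent or nonstationary.

**Definition 2** *A gatekeeper $A$ is* $\alpha$-competitive *if $V_{OPT}\le\alpha\,E[V_A]+\alpha_0$ for all $P$ and $Q$, where $\alpha_0$ may depend on $a$, $b$, and the largest cost in $P$. It is* competitive *if this holds for some finite $\alpha$.*

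## 4. Algorithmic Analysis

### 4.1. Obstacles and Covers

The analysis replaces failure sequences by a static feature of the program: the stretches that even OPT must get across within one FF interval.

**Definition 3** *An interval $[u,v]$ with $0\le u<v\le X$ is an* obstacle *if no request $i$ has both $x_i>u$ and $d_i<v$. A* cover *of consecutive segments with times $t_1,\dots,t_m$ is a list of obstacles $[u_k,v_k]$ with $v_k-u_k\ge t_k$ and $v_k\le u_{k+1}$.*

The obstacle assigned to a segment need not lie inside that segment. For $0\le y<X$, put
$$D(y)=\min\{d_i: x_i>y\}.$$
The function $D$ is nondecreasing, $y<D(y)\le X$, and $[u,v]$ is an obstacle exactly when $u<v\le D(u)$. Hence the obstacles are the subintervals of positive length of the intervals $[x_l,D(x_l)]$, $l<n$.

**Lemma 1 (Covering Lemma)** *Suppose the segments of a placement have a cover. At the end of every FF interval, the placement has completed each segment $k$ with $u_k<V_{OPT}$. In particular, it keeps pace.*

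**Proof** The claim is vacuous initially. Suppose OPT moves from position $p$ to request $i$ in an interval of length $f$, so that $d_i-p\le f$. By induction, the segments with $u_k<p$ are already complete. If $p\le u_k<x_i$, then $v_k\le d_i$ by the definition of an obstacle. These obstacles lie in $[p,d_i]$ and have disjoint interiors. Their segments therefore take total time at most $f$, and all are complete when the interval ends. Finally, every $u_k$ is less than $X$. □

For the converse, we record the failure of all gatekeepers in a finite form.

**Definition 4** *A* trap *for online gatekeepers is a finite set of instances $(P,Q)$ such that OPT finishes all of them and every deterministic online gatekeeper fails to finish at least one. A trap for informed gatekeepers is defined likewise, with the requirement that all its instances share one program.*

**Theorem 1** *Fix $P$, $a$, and $b$. The following are equivalent:*

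*(i) some informed gatekeeper keeps pace on $P$;*

*(ii) some placement keeps pace on $P$;*

*(iii) some placement has a cover.*

*If they fail, there is a trap for informed gatekeepers with program $P$. One can decide them, and find a placement with a cover if one exists, in $O(n^3)$ arithmetic operations.*

**Proof** Lemma 1 gives (iii)⇒(ii), and (ii)⇒(i) is immediate. Suppose (iii) fails. We construct a trap. This refutes (i) even for randomized gatekeepers, because a trap is finite.

Call a pair $(i,y)$ *viable* if $y\le X$ and some chain of segments from $i$ to $n$ has a cover inside $[y,X]$. For $i=n$ the chain is empty. Two facts follow from the definition.

(A) If $(i,y)$ is not viable, then neither is $(i,y')$ for any $y'\ge y$.

(B) If $[y,y']$ is an obstacle of length at least $t(i,j)$ and $(j,y')$ is viable, then $(i,y)$ is viable.

Fix a deterministic gatekeeper. The adversary maintains an offline schedule with saved position $p<X$ such that $(q,p)$ is not viable, where $q$ is the gatekeeper's saved request. This holds initially because (iii) fails.

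Consider the next interval as it would run with no failure. The gatekeeper has saved requests $q=i_0,i_1,\dots,i_m=n$ at times $0=T_0<T_1<\dots<T_m$, where $T_m=\infty$ if it stalls forever. Put $y_k=p+T_k$, so that $y_{k+1}-y_k\ge t(i_k,i_{k+1})$.

If every $[y_k,y_{k+1}]$ were an obstacle, (B) would make $(q,p)$ viable. Let $k$ be the first index for which it is not. By (B) again, $(i_k,y_k)$ is not viable. There are two cases.

* If $y_{k+1}>X$, give the interval length $X-p<T_{k+1}$. The offline schedule finishes and the gatekeeper does not.
* Otherwise some request $l$ has $y_k<x_l\le d_l<y_{k+1}\le X$. Give the interval length $d_l-p$, which lies strictly between $T_k$ and $T_{k+1}$. The offline schedule saves $l$ and the gatekeeper is left at $i_k$. By (A), $(i_k,x_l)$ is not viable.

In the second case $p$ moves to a later request, so the first case eventually occurs. The failure sequence is determined by the set of requests that the offline schedule saves. Only finitely many sequences arise, and they form a trap.

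For the algorithm, let $H(i)$ be the largest $y$ for which $(i,y)$ is viable, or $-\infty$ if there is none. Then $H(n)=X$. For $i<n$, $H(i)$ is the maximum of
$$\min\{H(j),D(x_l)\}-t(i,j)$$
over those $j>i$ and $l<n$ for which this value is at least $x_l$. Condition (iii) holds exactly when $H(0)\ge0$, and the maximizers give the placement. □

Thus, when the program is known, adapting to past failures is of no help in keeping pace. The next lemma shows that a trap, however narrowly it defeats the gatekeeper, rules out every competitive ratio.

**Lemma 2 (Amplification Lemma)** *If there is a trap for online gatekeepers on the $(a,b)$-machine, then no online gatekeeper on that machine is competitive, even with randomization. The same holds for informed gatekeepers.*

**Proof** Let the trap have $M$ instances. Let $\ell$ be the smallest gap $x_{i+1}-x_i$ in its programs, and let $\Lambda\ge\ell$ be the largest total length of its failure sequences. Multiplying all positions, costs, and times by one factor gives another trap. Put
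$$s_k=\Big(\frac{\ell}{2a\Lambda}\Big)^{k},\qquad \zeta_k=\frac{\ell\,s_{k+1}}{2a},$$
and fix integers $N_k$ with $N_k\zeta_k>a\Lambda s_k$.

Build a random instance from $K$ consecutive stages. For stage $k$, draw $(P_k,Q_k)$ uniformly and independently from the trap and scale it by $s_k$. The program of the stage is $P_k$, whose end becomes a request of cost zero, followed by a *buffer* of $N_k$ requests of cost zero spaced $\zeta_k$ apart. The failure sequence of the stage is $Q_k$ followed by $N_k$ intervals of length $\zeta_k$. An offline schedule can finish each stage within that stage's intervals, so OPT finishes the whole program.

First, when the intervals of stage $k$ begin, the job has reached no request beyond the start of stage $k$. Assume this for $k$. During $Q_k$ the job advances by at most $a\Lambda s_k$, which is less than the length of the buffer. During a buffer interval it advances by at most $a\zeta_k<\ell s_{k+1}$, so it cannot cross the first gap of stage $k+1$. This proves the claim for $k+1$.

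Second, say that the job is *caught* in stage $k$ if it does not reach the end of $P_k$ during $Q_k$. A caught job never reaches that point. To do so it would have to cross the last gap of $P_k$, of length at least $\ell s_k$, within one interval. But every later interval has length at most $\Lambda s_{k+1}$, and so allows an advance of at most $\ell s_k/2$.

Now fix the gatekeeper's coins and the draws before stage $k$. When stage $k$ begins, the gatekeeper has learned nothing about the remaining draws. For an online gatekeeper this follows from the first claim. For an informed one it holds because the program does not depend on the draws. Until it reaches the end of $P_k$, it therefore acts as a fixed deterministic gatekeeper for the scaled trap. Any time it spends before the start of $P_k$ counts as stalling. It is thus caught in stage $k$ with probability at least $1/M$.

The probability of never being caught is at most $\xi=(1-1/M)^K$. By averaging, some fixed outcome of the draws satisfies the same bound over the coins alone. On that instance $V_{OPT}=X$ and $E[V_A]\le L+\xi X$, where $L$ bounds the position of the start of the last buffer over all draws. Given $\alpha$, choose $K$ with $\alpha\xi\le1/2$ and let $N_K\to\infty$. Then $X\to\infty$, while $L$ and the finitely many possible values of the largest cost stay fixed. The gatekeeper is not $\alpha$-competitive. □

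### 4.2. Informed Gatekeepers

A good placement can be found by reading the program once, from the end.

**Theorem 2** *If $a>1$ and $b\ge a^2/(a-1)$, then every program has a placement, computable in $O(n)$ operations, that keeps pace. The resulting informed gatekeeper is 1-competitive.*

**Proof** Let $\gamma=1-1/a$ and $y_i=x_i+\gamma c_i$, so that $x_i\le y_i\le d_i$. Start with $j=n$. While $j\neq0$, choose as the predecessor of $j$ the largest index $i$ with $d_i<y_j$, and continue from $i$. Such an index exists because $d_0=0$.

Every chosen $j$ satisfies $d_l\ge y_j$ for all $l\ge j$. This is clear for $j=n$. It passes to the predecessor $i$, because $d_l\ge y_j>d_i\ge y_i$ for all $l>i$. Hence $i<j$, and one backward scan finds the whole placement.

Assign the interval $[y_i,y_j]$ to the segment from $i$ to $j$. It is an obstacle by the choice of $i$, and these intervals tile $[0,X]$. With $w=x_j-x_i$, the inequality $d_i<y_j$ says that $c_i<w+\gamma c_j$. Therefore
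$$y_j-y_i=w+\gamma c_j-\gamma c_i\ \ge\ (1-\gamma)(w+\gamma c_j)=\frac wa+\frac{a-1}{a^2}\,c_j\ \ge\ t(i,j).$$
This is a cover, and Lemma 1 applies. If the placement's saved request is $i<n$, the lemma also gives $V_{OPT}\le y_i$, so $V_{OPT}-V_A\le c_i$. □

**Theorem 3** *If $1/a+1/b>1$, then no informed gatekeeper is competitive, even with randomization.*

**Proof** Since $a(1-1/b)<1$, there is an $I>0$ with
$$\mu=a\Big(1-\frac1{b(1+I)}\Big)<1 .$$
Take $x_i=iI$, with all interior costs equal to 1. Every obstacle has length at most $1+I$.

Suppose a placement has a cover. A segment other than the last, with work $w$ and time $t=w/a+1/b\le1+I$, has $w=a(t-1/b)\le\mu t$. The last segment has work at most $a(1+I)$. The segment times sum to at most $X$, so $X\le\mu X+a(1+I)$. This is false for large $n$. Theorem 1 gives a trap, and Lemma 2 applies. □

In particular, if $a=1$ or $b=1$, no amount of the other resource makes a gatekeeper competitive. When both resources are sped up equally, Theorem 3 requires speed at least 2. A little more is enough.

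**Theorem 4** *Let $\sigma\approx2.383$ be the positive root of $\sigma^3=4\sigma+4$. If $a,b\ge\sigma$, then every program has a placement that keeps pace.*

**Proof** A cover remains a cover at higher speeds, so let $a=b=\sigma$. Put $\rho=1/\sqrt{1+\sigma}\approx0.544$. The equation for $\sigma$ gives $\sigma^2=2+2\sqrt{1+\sigma}$, and so
$$\rho+\frac{(1+\rho)^2}{\sigma\rho}=\sigma,\qquad \rho\ge\frac1\sigma,\qquad 1+\rho<\sigma. \tag{1}$$

We build a placement and its cover from left to right. The invariant is that the placement so far ends at a request $q<n$, its cover lies in $[0,y]$ for some $y<X$, and
$$y-x_q\le\rho\,(D(y)-y).$$
This holds for $q=0$ and $y=0$. Whenever $y<x_q$, raise $y$ to $x_q$; the invariant still holds.

Measure positions from $x_q$. Write $v=D(y)$ and $g=v-y$, so that $0\le y\le\rho g$ and $v\le(1+\rho)g<\sigma g$. Call a request $j>q$ *affordable* if $d_j\le\sigma g$. Its segment takes time $d_j/\sigma$ and is covered by the obstacle $[y,\,y+d_j/\sigma]\subseteq[y,v]$.

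If $n$ is affordable, append it and stop. Otherwise $X>\sigma g>v$. Choose $i$ with $x_i>y$ and $d_i=v$; it is affordable. Put $y'=y+v/\sigma<v$, and choose $j$ with $x_j>y'$ and $d_j=D(y')\ge v$.

If $d_j-y'\ge v/(\sigma\rho)$, append $i$. The invariant holds at $y'$, because $y'-x_i<v/\sigma\le\rho(D(y')-y')$.

Otherwise, by (1),
$$d_j<y+\frac v\sigma\Big(1+\frac1\rho\Big)\le\sigma g ,$$
so $j$ is affordable. Append $j$, and put $y''=y+d_j/\sigma\in[y',v]$. Since $D(y'')\ge d_j$,
$$y''-x_j<\frac{d_j-v}{\sigma}\le\rho\,(d_j-y'')\le\rho\,(D(y'')-y'').$$
The invariant holds at $y''$. Each step moves to a later request, so the process ends with a cover. □

### 4.3. Online Gatekeepers

Let $\kappa=\sqrt{b/a}$. The *budget rule* grants a request exactly when its cost is at most $\kappa$ times the work done since the last completed checkpoint. In terms of time on its own machine, the write may take at most $\sqrt{a/b}$ times as long as the computation it protects. The rule is volatile. Its decisions do not depend on the failures, so on each program it is a placement.

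**Theorem 5** *If $1/\sqrt a+1/\sqrt b\le1$, then the budget rule keeps pace on every program and is 1-competitive.*

**Proof** Consider one of its segments, from position $x$ to position $x+w$, and assign it the interval
$$J=\Big[x+\frac{w}{1+\kappa},\ x+w\Big].$$
A request $i$ at position $x+u$, with $w/(1+\kappa)<u<w$, was denied. Hence $d_i>x+(1+\kappa)u>x+w$. Requests at or beyond $x+w$ also have $d_i\ge x+w$. So $J$ is an obstacle.

The checkpoint that ends the segment costs at most $\kappa w$. The segment therefore takes time at most
$$w\Big(\frac1a+\frac\kappa b\Big)=|J|\Big(1+\frac1\kappa\Big)\Big(\frac1a+\frac\kappa b\Big)=|J|\Big(\frac1{\sqrt a}+\frac1{\sqrt b}\Big)^2\le|J| .$$
These intervals form a cover, and Lemma 1 applies. When OPT has saved request $i$, the lemma shows that the rule has completed its last grant at or before $i$. Either that grant is $i$, or $i$ was denied. In both cases $V_{OPT}-V_A\le c_i/\kappa$. □

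No volatile gatekeeper works at any other pair of speeds.

**Theorem 6** *If $1/\sqrt a+1/\sqrt b>1$, then for every volatile gatekeeper there is an instance that OPT finishes and on which the gatekeeper saves nothing. No volatile gatekeeper is competitive.*

**Proof** Fix $\eta$ with $1<\eta<(1/\sqrt a+1/\sqrt b)^2$. Put requests at positions $1,2,\dots$ and define their costs in order. Given $c_1,\dots,c_{m-1}$, let $\beta_m$ be the least $f$ such that OPT finishes the program ending at position $m$ when given $m$ intervals of length $f$. Then $1\le\beta_m\le m$. Define $c_m$ by
$$\frac ma+\frac{c_m}b=\eta\beta_m , \tag{2}$$
and stop at the first $m=n$ for which this would make $c_m$ negative.

Suppose the process never stops. Then $L=\limsup\beta_m/m$ lies in $[1/(\eta a),1]$. Put $\kappa_0=b(\eta L-1/a)\ge0$. For any $\kappa'>\kappa_0$ we have $c_m\le\kappa'm+O(1)$. An offline schedule can save the requests one at a time up to position $\lfloor m/(1+\kappa')\rfloor$ and then run to $m$. This gives
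$$\beta_m\le\frac{\kappa'}{1+\kappa'}\,m+O(1).$$
Letting $\kappa'\downarrow\kappa_0$ yields $L\le\kappa_0/(1+\kappa_0)$. In particular $\kappa_0>0$, and
$$\eta=\frac1L\Big(\frac1a+\frac{\kappa_0}b\Big)\ge\Big(1+\frac1{\kappa_0}\Big)\Big(\frac1a+\frac{\kappa_0}b\Big)\ge\Big(\frac1{\sqrt a}+\frac1{\sqrt b}\Big)^2 ,$$
a contradiction. So $n$ is finite.

Present requests $1,\dots,n-1$ to the gatekeeper in a first interval without failure.

* If it grants none, end the program at $n$ and use intervals of length $\beta_n<n/a$.
* If its first grant is $m$, end the program at $m+h$, where $h=(\eta-1)\beta_m/2$, and use intervals of length $\beta_m+h$. By (2), these are too short for that checkpoint to complete.

In both cases OPT finishes, given enough intervals. The gatekeeper saves nothing in the first interval and, being volatile, repeats that interval every time. Replacing the end by a long run of zero-cost requests at unit spacing makes $V_{OPT}$ arbitrarily large while $V_A=0$. □

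A general online gatekeeper is harder to defeat. Each failed attempt shows it more of the program, and on the next attempt it may grant requests that it denied before. The next theorem shows that these powers do not change the leading term of the threshold as $a\to1$.

The adversary keeps offering a request that is barely too expensive for the gatekeeper, and takes that request itself. The gatekeeper can reduce its lag by granting an old request, but doing so shortens the next gap by enough to cancel the benefit.

**Theorem 7** *If $a>1$ and $b<1/(\sqrt a-1)^2-1$, then no online gatekeeper is competitive, even with randomization.*

**Proof** By Lemma 2 it suffices to construct a trap. Choose $\eta>1$ such that $a'=\eta a$ and $b'=\eta b$ still satisfy the hypothesis. Put $e=a'-1$ and $B=1+b'$. The hypothesis reads $\sqrt{a'}<1+1/\sqrt B$, that is, $Be<1+2\sqrt B$. Hence
$$\varphi(\rho)=B\rho^2-(Be-1)\rho+1=(\sqrt B\rho-1)^2+(1+2\sqrt B-Be)\rho$$
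has a positive minimum $\delta$ on $[0,\infty)$.

*The construction.* Fix a deterministic online gatekeeper and set $x_1=1$. The adversary plays rounds $k=0,1,\dots$, each consisting of one FF interval. At the start of round $k$:

* the positions $x_0,\dots,x_{k+1}$ and the costs $c_0,\dots,c_k$ are fixed;
* the job has never reached $x_{k+1}$, and its saved position is some $q_k\le x_k$;
* an offline schedule has saved request $k$.

Define the *gap* $g_k=x_{k+1}-x_k$, the *lag* $\lambda_k=x_k-q_k$, and the ratio $\rho_k=\lambda_k/g_k$. Consider the next interval as it would run with no failure.

*Case 1: the job has not reached $x_{k+1}$ by time $g_k$.* End the program at $x_{k+1}$ and give the interval length $g_k$. Only the offline schedule finishes.

Otherwise, let $S_k\subseteq\{1,\dots,k\}$ be the set of requests granted on the way to $x_{k+1}$ in this interval, and put
$$\tau=\frac{\lambda_k+g_k}{a'}+\sum_{j\in S_k}\frac{c_j}{b'} .$$
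The job arrives no earlier than $\eta\tau$, so $\tau<g_k$. Give the new request the cost $c_{k+1}=b'(g_k-\tau)>0$.

*Case 2: the gatekeeper grants it.* The job cannot leave $x_{k+1}$ before time $\eta\tau+c_{k+1}/b=\eta g_k$. End the program at $x_{k+1}+(\eta-1)g_k/2$ and give the interval length $(\eta+1)g_k/2$. Again only the offline schedule finishes.

*Case 3: the gatekeeper does not grant it.* Give the interval length $f=g_k+c_{k+1}$, so that the offline schedule saves request $k+1$. The job gets strictly less than $a'(f-\tau)$ beyond $x_{k+1}$. Place $x_{k+2}$ by setting
$$g_{k+1}=a'(f-\tau)=a'B\,(g_k-\tau)=\frac{a'B}{b'}\,c_{k+1}>0, \tag{3}$$
and go on to round $k+1$.

*The ratio grows.* Suppose Case 3 occurs in round $k$. By (3), $g_j=a'Bc_j/b'$ for every $j\in S_k$. Substituting $\tau$ into (3) therefore gives
$$g_{k+1}=B(e-\rho_k)\,g_k-\sum_{j\in S_k}g_j . \tag{4}$$

Assume inductively that $0=\rho_0\le\dots\le\rho_k$. If $S_k$ is empty, then $q_{k+1}=q_k$. Otherwise let $j$ be its largest element. Saved positions never decrease, so
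$$q_{k+1}-q_k=x_j-q_k\le x_j-q_j=\rho_jg_j\le\rho_kg_j .$$
In either event,
$$\lambda_{k+1}=g_k+\lambda_k-(q_{k+1}-q_k)\ \ge\ (1+\rho_k)\,g_k-\rho_k\sum_{j\in S_k}g_j . \tag{5}$$

Subtract $\rho_k$ times (4) from (5). The sums cancel, leaving
$$\lambda_{k+1}-\rho_kg_{k+1}\ \ge\ \varphi(\rho_k)\,g_k\ \ge\ \delta g_k .$$
By (4), $g_{k+1}\le Be\,g_k$. It follows that
$$\rho_{k+1}\ge\rho_k+\frac{\delta}{Be},$$
which completes the induction.

*Finiteness.* Since $g_{k+1}>0$, equation (4) forces $\rho_k<e$ whenever Case 3 occurs. That case is thus possible only for $k<Be^2/\delta$. The gatekeeper is defeated by Case 1 or Case 2 within a number of rounds that does not depend on it.

The gatekeeper's behavior up to each choice of the adversary depends only on what it has already seen. It therefore behaves identically when the resulting instance is fixed in advance. That instance is determined by the sequence of cases and the sets $S_k$. Only finitely many instances arise over all deterministic gatekeepers, and they form a trap. □

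### 4.4. Recovery Costs

When checkpoints differ in size, the time to reload them may differ too. Give request $i$ an arbitrary *recovery cost* $r_i\ge0$, revealed along with $c_i$, and let $r_0=0$. A restart from $i$ now consumes the first $r_i/b$ of the FF interval on the $(a,b)$-machine. OPT stands for the best offline schedule under these rules on the $(1,1)$-machine.

Put $z_i=x_i/a-r_i/b$. The *budget rule with parameter $\theta>0$*, when its last completed checkpoint is $q$, grants an interior request $i$ exactly when
$$c_i/b\le\theta\,(z_i-z_q).$$
With no recovery costs and $\theta=\sqrt{a/b}$, this is the rule of Theorem 5.

**Theorem 8** *If $b\ge a$ and $1/\sqrt a+1/\sqrt b\le1$, then the budget rule with $\theta=\sqrt{a/b}$ keeps pace on every program with recovery costs.*

**Proof** The rule is a placement, and $z$ is nondecreasing along request $0$ and its interior grants. Say that the job has *passed* $i$ if it has completed the last request of the placement at or before $i$.

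Suppose an offline schedule finishes. Tracing its restarts backward gives a chain of requests from $0$ to $n$. Each step $i\to j$ of the chain has its own FF interval, in order, of length $f\ge r_i+d_j-x_i$. Take such a chain with the fewest steps. Then $d_j>d_i$ at every step. This is clear for $i=0$; for $i>0$, if it failed, $j$ could have been saved in place of $i$. With $w=x_j-x_i$, we obtain
$$f-r_i\ge\max\{w,c_i\}. \tag{6}$$

It suffices to show that a job that has passed $i$ before this step's interval has passed $j$ after it. Suppose it has not yet passed $j$, and let $q$ be its saved request. Request $i$ is either granted or denied by the rule, so monotonicity of $z$ gives $z_q\ge z_i-c_i/(b\theta)$.

Recovering from $q$ and computing up to $x_j$ takes time $x_j/a-z_q$. The bounds on the writes along the way telescope to at most $\theta(x_j/a-z_q)$. The job therefore passes $j$ within time
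$$(1+\theta)\Big(\frac{x_j}a-z_q\Big)\ \le\ (1+\theta)\Big(\frac{r_i}b+\frac wa+\frac{c_i}{b\theta}\Big). \tag{7}$$
This much holds for all $a$, $b$, and $\theta$.

For $\theta=\sqrt{a/b}$ we have
$$(1+\theta)\Big(\frac1a+\frac1{b\theta}\Big)=\Big(\frac1{\sqrt a}+\frac1{\sqrt b}\Big)^2\le1 .$$
Since $\theta\le1$, this also gives $(1+\theta)/b\le1$. By (6), the right side of (7) is at most $f$. □

**Corollary 1** *Let $\nu>0$. Suppose there are no recovery costs and every $c_i$ is at most $\nu$ times the shortest interval of $Q$. If $a=b=(1+\sqrt\nu)^2$, then the budget rule with $\theta=\sqrt\nu$ finishes within $Q$ whenever OPT does.*

**Proof** Use $w\le f$ and $c_i\le\nu f$ in (7). □

**Remark** For small $\nu$ the extra speed is about $2\sqrt\nu$. This is the square-root dependence familiar from Young's formula [14], obtained here for irregular programs and without any failure distribution.

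## 5. Conclusions and Contributions

Return to the model of Section 3. Let $b_{\mathrm{on}}(a)$ be the infimum of the storage speeds at which some online gatekeeper keeps pace on every program. Define $b_{\mathrm{inf}}(a)$ likewise for informed gatekeepers.

**Corollary 2** *As $\varepsilon\to0$,*
$$b_{\mathrm{on}}(1+\varepsilon)=\frac4{\varepsilon^2}+O\Big(\frac1\varepsilon\Big),\qquad b_{\mathrm{inf}}(1+\varepsilon)=\frac1\varepsilon+O(1).$$
*Both estimates hold with or without randomization. They also hold if keeping pace is replaced by having any finite competitive ratio.*

**Proof** For $a=1+\varepsilon$ we have $1/(\sqrt a-1)^2=(\sqrt a+1)^2/\varepsilon^2$. Apply Theorems 5 and 7 for the first estimate, and Theorems 2 and 3 for the second. The traps built for the two lower bounds also rule out keeping pace. □

The bounds are already close at moderate speeds.

| $a$ | $b_{\mathrm{inf}}(a)$ | $b_{\mathrm{on}}(a)$ |
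|---|---|---|
| 2.25 | 1.8 to 4.05 | 3 to 9 |
| 1.21 | 5.76 to 6.98 | 99 to 121 |
| 1.0201 | 50.75 to 51.78 | 9,999 to 10,201 |

Take the middle row. With a processor 21% faster and storage seven times faster, a compiler that knows the requests can match a perfect failure predictor on every program and every failure sequence. A runtime system that does not know the requests cannot guarantee any constant fraction of the predictor's progress unless its storage is at least 99 times faster. In the worst case, then, there is a large benefit in having the application announce its requests ahead of time.

These are worst-case statements, and the hard programs mix very different time scales. Corollary 1 describes a milder regime. If no checkpoint costs more than six minutes and no FF interval is shorter than ten hours, speed 1.21 for both resources is enough.

Some questions remain open. When $a=b$, the threshold is exactly 4 for volatile gatekeepers. For informed gatekeepers we have located it only in $[2,\sigma]$. For online gatekeepers it lies in $[\sigma,4]$, since the hypothesis of Theorem 7 reduces to $1<a<\sigma$. We have also assumed that each request has a fixed cost, which excludes incremental checkpoints and time-varying I/O contention.

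In summary, this paper:

- Extends the competitive analysis of cooperative checkpointing to arbitrary request positions and fixed costs.
- Determines, with exact leading constants as $a\to1$, the storage speed at which informed and online gatekeepers can keep pace with the offline optimal, and proves that randomization does not lower it asymptotically.
- Determines the exact region of speeds for volatile gatekeepers, and shows that the budget rule attains all of it.
- Shows that on any known program a fixed placement, computable in polynomial time, keeps pace whenever any gatekeeper does.
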